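# Memory lower bounds for quantum convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer can solve an $n$-dimensional convex program with $\tilde O(n)$ evaluation and membership queries. The algorithms that do so store $\tilde\Theta(n^2)$ bits, although the answer has only $\tilde O(n)$ bits. We prove that superlinear memory is necessary, even if all memory is quantum and all queries are made in superposition. At inverse-polynomial accuracy, an algorithm with $\tilde O(n)$ qubits needs $\tilde\Omega(n^{3/2})$ queries, and an algorithm with $\tilde O(n)$ queries needs $\tilde\Omega(n^{7/5})$ qubits. For separation oracles we determine the memory needed for nearly optimal query complexity, up to logarithmic factors: $\tilde O(n^2)$ bits allow $\tilde O(n)$ queries, whereas $n^2/5000$ qubits force $\tilde\Omega(n^{3/2})$ queries.

## 1 Introduction

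The query complexity of general convex optimization is now known up to logarithmic factors. Chakrabarti, Childs, Li, and Wu [1] and van Apeldoorn, Gilyén, Gribling, and de Wolf [2] gave quantum algorithms that make $\tilde O(n)$ evaluation and membership queries in dimension $n$. Childs [3] and Augustino et al. [4] proved matching lower bounds. Vempala [5] showed that randomized algorithms need $\tilde\Omega(n^2)$ membership queries.

These quantum algorithms have two parts. A routine on $\tilde O(n)$ qubits computes separating hyperplanes, and a classical cutting-plane method stores $\tilde\Theta(n)$ of them. The second part uses quadratic memory. Woodworth and Srebro [6] asked whether this cost is necessary for classical first-order methods. Marsden, Sharan, Sidford, and Valiant [7] proved that nearly optimal query complexity requires about $n^{5/4}$ bits, and later work raised the exponent to $2$ [8, 9, 10]. For randomized algorithms with $S$ bits, Menart, Nikolov, and Shamir [10] prove a lower bound of $\tilde\Omega(n^2/\sqrt S)$ queries.

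One might hope that quantum computers avoid this cost. A superposition over a convex body occupies only $\tilde O(n)$ qubits, reflects the shape of the whole body, and can be reused if it is not measured. The classical proofs do not exclude such a strategy. They reason about the list of queried points, and they rely on each query revealing one row of a hidden matrix. Neither step is available for queries in superposition. In this paper we give what are, to our knowledge, the first memory–query tradeoffs for quantum convex optimization.

### 1.1 Convex optimization with bounded memory

We consider two problems. Let $B_2$ be the Euclidean unit ball of $\mathbb R^n$.

- **Minimization.** Given a $1$-Lipschitz convex function $f\colon B_2\to\mathbb R$, find $z\in B_2$ with $f(z)\le\min f+\epsilon$. A *first-order oracle* returns $f(z)$ and a subgradient at $z$. An *evaluation oracle* returns only $f(z)$.
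- **Feasibility.** Given a convex set $K\subseteq B_2$ that contains a ball of radius $\epsilon$ at an unknown position, find a point of $K$. A *separation oracle* either asserts $z\in K$ or returns a hyperplane separating $z$ from $K$. This is the problem solved by cutting-plane methods.

All our oracles are exact. Each is a fixed function of the query point, so its answers can be uncomputed. An algorithm must succeed with probability at least $2/3$ for every valid oracle.

The memory $S$ counts all bits and qubits held when a query is made. Computation between queries is unrestricted in both time and space. Section 2.1 gives the formal model.

### 1.2 Contributions

In the following theorems $\epsilon=n^{-C}$ for a sufficiently large absolute constant $C$. Our first result concerns the oracles of [1].

**Theorem 1.1.** *Let $n\le S\le n^{3/2}$. A quantum algorithm for minimization that uses $S$ qubits must make*
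$$\Omega\!\left(\frac{n^{11/4}}{S^{5/4}\log^2 n}\right)$$
*evaluation queries, even if each query also returns a subgradient. The same bound holds for the number of membership queries needed to minimize a known linear function over a convex body with a known inner ball of constant relative radius.*

Thus an algorithm with $\tilde O(n)$ queries needs $\tilde\Omega(n^{7/5})$ qubits. With $\tilde O(n)$ qubits, $\tilde\Omega(n^{3/2})$ queries are needed. This equals the classical bound of [10] at that memory.

Theorem 1.1 stops short of quadratic memory. Our second result reaches it for the cutting-plane step.

**Theorem 1.2.** *A quantum algorithm for feasibility that uses $S$ qubits must make*

1. *$\Omega\big((n/\log n)^{3/2}\big)$ separation queries if $S\le n^2/5000$;*
2. *$\Omega\big(n^{7/2}/(S^{3/2}\log^3 n)\big)$ separation queries if $n\le S\le n^{3/2}$.*

Cutting-plane methods use $\tilde O(n)$ queries and $\tilde O(n^2)$ bits. So reducing their memory by a polylogarithmic factor costs a factor of about $\sqrt n$ in queries, even on a quantum computer.

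We also obtain quadratic memory for minimization when the query points are classical. This covers any algorithm that calls the subgradient routine of [1] as a black box at classical points, however it processes and stores the results.

**Theorem 1.3.** *An algorithm for minimization that uses at most $n^2/5000$ qubits and makes classical first-order queries must make $\Omega\big((n/\log n)^{5/4}\big)$ of them.*

For $S\gg n^{3/2}$, this improves on the bound $\tilde\Omega(n^2/\sqrt S)$ even for randomized classical algorithms. Table 1 collects our results.

| Queries | $S=\tilde O(n)$ | $S=n^2/5000$ | Memory needed for $\tilde O(n)$ queries |
|---|---|---|---|
| Quantum evaluation, membership, or first-order | $\tilde\Omega(n^{3/2})$ | open | $\tilde\Omega(n^{7/5})$ |
| Quantum separation | $\tilde\Omega(n^{2})$ | $\tilde\Omega(n^{3/2})$ | $\tilde\Theta(n^2)$ |
| Classical first-order | $\tilde\Omega(n^{3/2})$ | $\tilde\Omega(n^{5/4})$ | $\tilde\Theta(n^2)$ |

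*Table 1: Query lower bounds for algorithms with $S$ qubits, and the resulting memory requirements.*

### 1.3 Overview of techniques

As in [7], each instance combines a *chain* with a *barrier*. The chain reveals hidden directions one at a time. The barrier confines useful queries to a thin neighborhood of a hidden subspace. To pass a link of the chain, the algorithm must find a point near the subspace that correlates with the newest direction. We show that an algorithm too small to store the subspace pays for this again at every link. Our chain uses Nemirovski's function [11] and a version of the wall function of Bubeck et al. [12]. We analyze it by a hybrid argument, as in [13].

**Evaluation and membership queries.** The classical barrier has the form $\|Az\|_\infty$. Simulating one quantum query to it takes about $\sqrt n$ queries to rows of $A$, a loss we cannot afford. The $\tilde O(\sqrt n)$-query algorithm for max-norm optimization in [1], based on search with wildcards, shows that max-norm queries can have this extra power.

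We instead use a quadratic barrier $z^*Hz$ whose eigenvalues occupy $\log n$ scales. The proof has three steps.

1. Fix a list of eigenvalues with one entry too many, and delete one entry $y$. Averaged over eigenvectors, the acceptance probability of an algorithm with $r$ matrix–vector queries is a polynomial of degree $O(r)$ in $y$ (Lemma 3.1).
2. By moving eigenvalues one at a time, we show that a test with one-sided error and about $n/\log n$ queries certifies $k$ very small eigenvalues with probability only $2^{-\Omega(kn)}$ (Lemma 3.2).
3. If some $S$-qubit state let an algorithm pass a link quickly, we could reuse it for $O(k)$ independent directions and obtain such a test. The test never measures the vectors it finds. Replacing the state by the maximally mixed state costs a factor $2^{-S}$, which contradicts step 2 when $S\ll kn$ (Lemma 3.3).

**Separation queries.** A separation oracle need not report the most violated constraint. Ours inspects only $O(\log n)$ rows of a hidden matrix $A$ at each point, which removes the $\sqrt n$ loss. Passing a link then requires predicting $Au$ for a new random vector $u$. We show that $cn^2$ qubits of advice and $cn$ quantum row queries do not suffice for this, for a small constant $c$ (Lemma 4.1).

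### 1.4 Open questions

- Is quadratic memory necessary for $\tilde O(n)$ quantum evaluation queries? The answer lies between $n^{7/5}$ and $n^2$.
- In certain regimes, classical feasibility has exponential tradeoffs [14, 15], far stronger than Theorem 1.2. Do they extend to quantum queries to a fixed oracle?
- How many qubits does the quadratic speedup of [1, 2] require if classical memory is free?

**Organization.** Section 2 constructs the chain. Section 3 proves Theorem 1.1 and part 2 of Theorem 1.2. Section 4 proves part 1 of Theorem 1.2 and Theorem 1.3. Appendix A contains two auxiliary lemmas.

**Related work.** Lemma 3.1 starts from the fact that matrix–vector algorithms have Fourier support on low-rank matrices. This fact underlies [3, 4] and, over finite fields, [16]. Those works do not bound memory. Polynomials with many forced zeros were used for direct product theorems and quantum time–space tradeoffs in [17, 18]. Handling a quantum state through high powers of an acceptance operator goes back to Marriott and Watrous [19], and Liu [20] applied it to quantum advice. The random choice of rows in Lemma 4.1 is a form of cell sampling [21].

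## 2 A chain of hidden directions

In this section we reduce all three theorems to the construction of suitable barriers. Throughout, $n$ is sufficiently large.

### 2.1 Definitions

**Definition 2.1 (Algorithm).** An *$(S,T)$-algorithm* acts on $S$ qubits, divided into a label register and a work register. For $\tau=1,\dots,T$, it applies a quantum channel that does not depend on the oracle $O$, followed by the query
$$\sum_b|b\rangle\langle b|\otimes U_{\tau,b}\big(O(z_{\tau,b})\big).$$
After a final channel, it measures the label $b$ and outputs $z_{T+1,b}$. The points $z_{\tau,b}\in\mathbb R^n$ and the measurable unitary-valued maps $U_{\tau,b}$ are arbitrary. The queries are *classical* if each channel ends by measuring the label.

This includes the standard and phase oracles at any precision. Our bounds hold on average over random instances, so the algorithm may also be drawn at random from a countable family at no cost in memory.

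We dilate each channel to an isometry whose environment is never touched again, and we regard the output as query number $T+1$. The *weight* of query $\tau$ on a set $D$ is $\|\Pi_D\psi_\tau\|^2$. Here $\psi_\tau$ is the state just before the query, and $\Pi_D$ projects onto the labels with $z_{\tau,b}\in D$.

If two runs use oracles that agree outside $D_s$ at time $s$, the hybrid argument [22] gives
$$\|\psi_\tau-\psi'_\tau\|\le2\sum_{s<\tau}\|\Pi_{D_s}\psi'_s\|.\tag{2.1}$$

Set $R=n^2$. For $z\in\mathbb R^n$, let $x=x(z)\in\mathbb R^d$ denote $d\ge\sqrt n$ designated coordinates of $z$.

**Definition 2.2 (Barrier).** A *barrier* is a random convex function $q$ on $\mathbb R^n$, together with a random reply function $B$, with the following properties. Write $K_0=\{z:\|z\|\le R,\ q(z)\le2\}$.

1. The pair $(z,B(z))$ determines whether $z$ is *admitted*. Every point of $K_0$ is admitted. If $z$ is not admitted, the pair determines a hyperplane separating $z$ from $K_0$.
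2. With probability $1-o(1)$, the function $q$ is $n^{O(1)}$-Lipschitz on $RB_2$, and every $x$ with $\|x\|\le\sqrt n$ equals $x(z)$ for some $z$ with $\|z\|\le R/2$ and $q(z)\le1$.

The barrier is *exact* if only points of $K_0$ are admitted and $(z,B(z))$ determines $q(z)$ and a subgradient of $q$ at $z$.

### 2.2 The chain

Put $\beta=9\sqrt{\ln n/d}$. Choose $\gamma$ and $N$ with
$$13\beta\le\gamma\le2^{17},\qquad N\le1/(\beta\gamma).$$
Then $N\beta^2\le1/13$ and $N\le d/2$.

Let $v_1,\dots,v_N$ be uniformly random orthonormal vectors in $\mathbb R^d$, independent of the barrier. Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. Define
$$\Omega_j=\{\omega:\|\omega\|\le1,\ |\langle\omega,v_l\rangle|\le\beta\ \text{ for all } l\le j\},\qquad W_j(x)=\max_{\omega\in\Omega_j}\Big(\langle\omega,x\rangle-\tfrac12\|\omega\|^2\Big).$$
The unique maximizer $\omega_j(x)$ is the gradient of the convex, $1$-Lipschitz function $W_j$. Taking $\omega=P_jx/\|P_jx\|$ shows that
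$$W_j(x)\ge\|P_jx\|-\tfrac12.\tag{2.2}$$

We select an index $\iota_j(x)\le j$ by one of two rules.

- *Maximum rule:* take the least $l\le j$ that maximizes $-\langle v_l,x\rangle-l\gamma$.
- *First rule:* take the least $l\le j$ with $\langle v_l,x\rangle<\gamma/2$, or $j$ if there is none.

On input $z$, the oracle $O_j$ returns $B(z)$ and $\omega_j(x)$. If $z$ is admitted and $W_j(x)\le2$, it also returns $\iota_j(x)$ and $v_{\iota_j(x)}$. The $j$th *gate* is
$$G_j=\{z\text{ admitted}:\ \|P_jx\|\le3,\ \langle v_j,x\rangle\ge\gamma/2\}.$$
Both $O_j$ and $G_j$ depend only on the barrier and $v_1,\dots,v_j$.

**Lemma 2.1.** *Fix $j<N$, the barrier, the vectors $v_1,\dots,v_j$, and a point $z\notin G_j$. With probability at least $1-n^{-9}$ over the remaining vectors, $O_N(z)=O_j(z)$ and $z\notin G_N$.*

*Proof.* By Lemma A.1 and a union bound, with the stated probability every $l>j$ satisfies
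$$|\langle v_l,\omega_j(x)\rangle|\le\beta\qquad\text{and}\qquad|\langle v_l,x\rangle|\le\beta\|P_jx\|.$$
Then $\omega_j(x)\in\Omega_N\subseteq\Omega_j$, so $\omega_N(x)=\omega_j(x)$ and $W_N(x)=W_j(x)$.

Suppose that $z$ is admitted and $W_j(x)\le2$. By (2.2), $\|P_jx\|\le5/2$. Hence $|\langle v_l,x\rangle|<\gamma/2$ for $l>j$, and $\langle v_j,x\rangle<\gamma/2$ because $z\notin G_j$. Under either rule, $\iota_N(x)=\iota_j(x)$. This proves $O_N(z)=O_j(z)$.

Finally, $\|P_Nx\|^2\ge(1-N\beta^2)\|P_jx\|^2$. If $\|P_Nx\|\le3$, then $\|P_jx\|\le4$, so $\langle v_N,x\rangle\le4\beta<\gamma/2$. Thus $z\notin G_N$. ∎

### 2.3 From barriers to lower bounds

Let $1\le t\le n$, and consider an algorithm with $T<(N-1)t$. Divide its $T+1$ queries into consecutive blocks of $t$. In the *reference run*, block $j$ is answered by $O_j$.

**Definition 2.3 (Resistance).** A barrier is *$(S,t,\gamma)$-resistant* if the following holds for both rules, every $N\le1/(\beta\gamma)$, and every $(S,T)$-algorithm with $T<(N-1)t$. In the reference run, each query of block $j$ has expected weight at most $n^{-5}$ on $G_j$.

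**Proposition 2.1.** *Suppose that an $(S,t,\gamma)$-resistant barrier exists. Then, at accuracy $n^{-O(1)}$ and with $S$ qubits,*

1. *feasibility requires $\Omega(t/(\beta\gamma))$ separation queries;*
2. *if the barrier is exact, minimization requires $\Omega(t/\sqrt{\beta\gamma})$ first-order queries.*

*If resistance holds only for algorithms with classical queries, the conclusions hold for those algorithms.*

*Proof.* Consider any oracle whose answer at each $z\notin G_N$ is a fixed function of $(z,O_N(z))$. We claim that an algorithm with $T<(N-1)t$ outputs a point of $G_N$ with probability $o(1)$.

Absorb the fixed function into the maps $U_{\tau,b}$. In block $j$, the reference state depends only on the barrier and $v_1,\dots,v_j$. By resistance and Lemma 2.1, its expected weight on
$$G_N\cup\{z:O_N(z)\ne O_j(z)\}$$
is at most $2n^{-5}$. By (2.1), the output of the true run lies in $G_N$ with probability at most $(2T+1)^2\cdot2n^{-5}$. This is $o(1)$ since $T<n^2$, which proves the claim.

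It remains to give instances whose solutions all lie in $G_N$. We may assume the event in part 2 of Definition 2.2.

*Feasibility.* Use the first rule with $N=\lfloor1/(\beta\gamma)\rfloor$, and let
$$K=\{z\in K_0:\ W_N(x)\le2,\ \langle v_l,x\rangle\ge\gamma/2\text{ for all }l\}.$$
This set is convex, and $K\subseteq G_N$ by (2.2). The point $x^\star=\gamma\sum_lv_l$ satisfies $\|x^\star\|\le\sqrt n$ and $W_N(x^\star)\le N\beta\gamma\le1$. Let $z^\star$ be its lift from Definition 2.2. Then $K$ contains a ball of radius $n^{-O(1)}$ around $z^\star$.

For $z\notin G_N$, the answer $O_N(z)$ provides a separating hyperplane. It comes from the barrier if $z$ is not admitted, from $\omega_N(x)$ if $W_N(x)>2$, and from $v_{\iota_N(x)}$ otherwise. On $G_N$ we use any valid answers. Scaling by $1/R$ proves part 1.

*Minimization.* Use the maximum rule with $N=\lfloor(\beta\gamma)^{-1/2}\rfloor$. On $RB_2$, define
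$$f(z)=\max\Big\{\max_{l\le N}\big(-\langle v_l,x\rangle-l\gamma\big),\ \ R\big(2W_N(x)-3\big),\ \ R\big(2q(z)-3\big)\Big\}.$$
This function is convex and $n^{O(1)}$-Lipschitz. Its first term is always less than $R$. Whenever $O_N(z)$ omits the index, one of the other two terms exceeds $R$. So $(z,O_N(z))$ determines $f(z)$ and a subgradient.

The point $x^\star=N\gamma\sum_lv_l$ satisfies $\|x^\star\|\le\sqrt n$ and $W_N(x^\star)\le N^2\beta\gamma\le1$. Its lift has $f(z^\star)=-(N+1)\gamma$. Every $z\in RB_2$ outside $G_N$ has $f(z)>-(N+\frac12)\gamma$. Hence all $\gamma/2$-optimal points lie in $G_N$. Rescaling proves part 2. ∎

We use the following notation to prove resistance. Fix $j$, a query in block $j$, and the vectors $v_1,\dots,v_{j-1}$. Then $v_j$ is uniform on the unit sphere of $E=\operatorname{range}P_{j-1}$, a space of dimension at least $d/2$. At the start of block $j$, the memory is in a state $\rho$ that may depend on the barrier but not on $v_j$.

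For a unit vector $u\in E$, let $V_u$ be the isometry that runs block $j$ with $v_j=u$, stopping just before the chosen query. It makes fewer than $t$ queries.

## 3 Evaluation and membership queries

In this section we construct an exact barrier that resists queries in superposition.

### 3.1 The quadratic barrier

Let
$$L=\lceil\log_2n\rceil,\qquad d=\lfloor n/(8L+12)\rfloor,\qquad m=(4L+6)d.$$
We identify $\mathbb R^{2m}$ with $\mathbb C^m$; the barrier ignores the remaining $n-2m$ coordinates. The vector $x(z)$ consists of the real parts of the first $d$ complex coordinates. Set
$$\theta=2^{-16},\qquad\sigma=\theta^L,\qquad\mu=\sigma n^{-23},\qquad\eta=\mu n^{-9}.$$
All four numbers are at least $n^{-O(1)}$.

For a set $\Lambda$ of $m$ distinct reals, let $\mathcal H_\Lambda$ be the distribution of a Hermitian matrix with spectrum $\Lambda$ and Haar-random eigenvectors. Let $\Lambda_0$ consist of

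- the *low points* $\eta i/(2d)$, for $1\le i\le2d$; and
- the *high points* $\theta^\ell(1+i/(4d))$, for $1\le i\le4d$ and each level $0\le\ell\le L$.

The barrier is
$$H\sim\mathcal H_{\Lambda_0},\qquad q(z)=\frac{z^*Hz}{\eta R^2},\qquad B(z)=Hz,$$
and exactly the points of $K_0$ are admitted.

To check part 2 of Definition 2.2, note that the low eigenspace is distributed as the range of an $m\times2d$ complex Gaussian matrix $G$. With probability $1-o(1)$, we have $\|G\|\le n$, and the first $d$ rows of $G$ have least singular value at least $1$. Then every $x$ lifts to a vector in the low eigenspace of norm at most $n\|x\|$. So this is an exact barrier.

### 3.2 Deleting one eigenvalue

Call a function of $H$ *$r$-local* if it is a finite sum of terms $\varphi(Hz_1,\dots,Hz_r)$, where $\varphi$ is bounded and measurable and the vectors $z_i$ are fixed within each term. The product of an $r$-local and an $r'$-local function is $(r+r')$-local. In particular, every entry of $V_u$ is $(t-1)$-local.

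**Lemma 3.1.** *Let $F$ be $r$-local with $2r<m$, and write $\Phi(\Lambda)=\mathbb E_{H\sim\mathcal H_\Lambda}F(H)$. For every set $Z$ of $m+1$ distinct reals, there is a polynomial $p$ of degree at most $2r$ such that $\Phi(Z\setminus\{y\})=p(y)$ for all $y\in Z$.*

*Proof.* Let $D=2r$ and $Q(s)=\prod_{y\in Z}(s-y)$. For a real polynomial $g$ of degree less than $m-D$, consider the signed measure
$$\nu_g=\sum_{y\in Z}\frac{g(y)}{Q'(y)}\,\mathcal H_{Z\setminus\{y\}}.$$
We first show that
$$\int e^{i\operatorname{tr}(YH)}\,d\nu_g(H)=0\quad\text{for every Hermitian $Y$ of rank at most $D$.}\tag{3.1}$$

The Harish-Chandra–Itzykson–Zuber formula [23] states that if $Y$ has distinct eigenvalues $s_1,\dots,s_m$, then
$$\mathbb E_{H\sim\mathcal H_\Lambda}e^{i\operatorname{tr}(YH)}=c_m\frac{\det[e^{is_a\lambda_b}]_{a,b}}{\Delta(s)\Delta(\lambda)}.$$
Here $\Delta$ is the Vandermonde determinant and $c_m$ depends only on $m$.

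By continuity, it suffices to prove (3.1) when $Y$ has rank $D$ and distinct nonzero eigenvalues $s_1,\dots,s_D$. Letting the other eigenvalues tend to zero turns the formula into
$$c(Y)\,\frac{\det[\phi_a(\lambda_b)]}{\Delta(\lambda)},$$
where the functions $\phi_a(\lambda)$ are $e^{is_1\lambda},\dots,e^{is_D\lambda},1,\lambda,\dots,\lambda^{m-D-1}$.

Form the $(m+1)\times(m+1)$ matrix whose rows are $\phi_1,\dots,\phi_m,g$ evaluated on $Z$. It is singular, since $g$ is a combination of the monomial rows. Expand its determinant along the last row and divide by $\Delta(Z)$. This gives (3.1).

Every real linear functional of $(Hz_1,\dots,Hz_r)$ has the form $\operatorname{tr}(YH)$ with $Y=\frac12\sum_i(z_iw_i^*+w_iz_i^*)$, which has rank at most $D$. By (3.1) and uniqueness of the Fourier transform, the image of $\nu_g$ under $H\mapsto(Hz_1,\dots,Hz_r)$ is the zero measure. Therefore
$$\sum_{y\in Z}\frac{g(y)}{Q'(y)}\,\Phi(Z\setminus\{y\})=0\qquad\text{whenever }\deg g<m-D.$$

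These are $m-D$ independent linear conditions on a function on $Z$, so their solutions form a space of dimension $D+1$. Every polynomial of degree at most $D$ is a solution, because $\sum_yh(y)/Q'(y)=0$ whenever $\deg h<m$. These polynomials therefore give all solutions. ∎

### 3.3 Certifying many small eigenvalues

**Lemma 3.2.** *Let $1\le k\le d$ and $2r\le d$. Let $F$ be an $r$-local function with values in $[0,1]$ on positive definite matrices. Suppose that $F(H)=0$ whenever $H$ is positive definite and has fewer than $k$ eigenvalues below $\mu$. Then*
$$\mathbb E_{H\sim\mathcal H_{\Lambda_0}}F(H)\le n^{-kd}.$$

*Proof.* Say that a set of $m$ distinct reals has *type $(i,j)$* if it consists of $i$ low points, all but $j$ of the high points, and $2d-i+j$ points of $[\mu,2\mu]$. Let $\phi(i,j)$ be the supremum of $\Phi$ over sets of this type. Then $\phi(k-1,j)=0$ and $\phi(i,d)\le1$. We must bound $\phi(2d,0)$.

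Let $\Lambda$ have type $(i,j)$ with $i\ge k$ and $j<d$. Choose $y_0\in[\mu,2\mu]\setminus\Lambda$, and apply Lemma 3.1 to $Z=\Lambda\cup\{y_0\}$. We obtain a polynomial $p$ of degree at most $d$ such that

- $p(y_0)=\Phi(\Lambda)$;
- $|p|\le\phi(i-1,j)$ at the low points of $\Lambda$;
- $|p|\le\phi(i,j+1)$ at the high points of $\Lambda$.

Each level retains at least $3d$ of its high points. By Lemma A.2, $|p|\le2\phi(i,j+1)$ on the complex disc of radius $\sigma$ about $0$.

Choose $k$ low points $\xi_1,\dots,\xi_k$ of $\Lambda$. Let $p_0$ be the polynomial of degree less than $k$ that agrees with $p$ at these points. Hermite's remainder formula gives
$$p(y_0)=p_0(y_0)+\frac1{2\pi\mathrm i}\oint_{|s|=\sigma}\frac{p(s)}{s-y_0}\prod_{a=1}^k\frac{y_0-\xi_a}{s-\xi_a}\,ds.$$

The $\xi_a$ are at least $\eta/(2d)$ apart and lie within $2\mu$ of $y_0$. Since $4d\mu/\eta\le n^{10}$, Lagrange's formula gives $|p_0(y_0)|\le n^{10k}\phi(i-1,j)$. The integral term has modulus at most $4(4\mu/\sigma)^k\phi(i,j+1)$. Hence
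$$\phi(i,j)\le n^{10k}\,\phi(i-1,j)+n^{-22k}\,\phi(i,j+1).$$

Unfold this recurrence from $(2d,0)$ until $i=k-1$ or $j=d$. There are at most $2^{3d}$ branches. A branch with a nonzero contribution uses the first term at most $2d$ times and the second term exactly $d$ times. So
$$\phi(2d,0)\le2^{3d}\,n^{20kd}\,n^{-22kd}\le n^{-kd}.\qquad∎$$

### 3.4 Resistance to quantum memory

**Lemma 3.3.** *Let $n\le S\le n^{3/2}$, and set*
$$k=\Big\lceil\frac{2S}{d\log_2n}\Big\rceil,\qquad t=\Big\lfloor\frac d{64k}\Big\rfloor,\qquad\gamma=30\beta\sqrt k.$$
*Then the quadratic barrier is $(S,t,\gamma)$-resistant.*

*Proof.* Note that $n^{-1/2}\le\gamma\le1$ and $2^S\le n^{kd/2}$. Let $\Pi_u$ project onto the labels that lie in $G_j$ when $v_j=u$. Define operators on the $S$ qubits by
$$M_u=V_u^\dagger\Pi_uV_u,\qquad\bar M=\mathbb E_uM_u.$$
They depend on $H$ and lie between $0$ and $I$. The expected weight on $G_j$ is $\mathbb E\operatorname{tr}(\rho\bar M)\le\mathbb E\|\bar M\|$.

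Let $J=8k$. Draw independent uniform unit vectors $u_1,\dots,u_J\in E$, and write $V_i,\Pi_i,M_i$ for the operators with $u=u_i$. If $\psi$ is a top unit eigenvector of $\bar M$, then
$$\|\bar M\|^J=\mathbb E_{u_1,\dots,u_J}\langle\psi|M_J\cdots M_1|\psi\rangle.\tag{3.2}$$

*Step 1: each test can require small correlation with the other directions.* Let $\Pi_i^>$ project onto the labels whose points satisfy
$$\sum_{l>i}\langle u_l,x\rangle^2\le\frac{\gamma^2}{74}\,\|P_{j-1}x\|^2.$$
Define $\Pi_i^<$ in the same way, summing over $l<i$. By Lemma A.1, a fixed label fails any one such condition with probability at most
$$2^{J/2}e^{-\gamma^2d/592}\le n^{-14J}.$$
All these projectors commute, since they are diagonal in the label. Set
$$M_i'=V_i^\dagger\Pi_i\Pi_i^>V_i,\qquad M_i''=V_i^\dagger\Pi_i\Pi_i^>\Pi_i^<V_i.$$

In (3.2), replace $M_i$ by $M_i'$ in the order $i=J,\dots,1$. Replacing $M_i$ changes the inner product by at most
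$$\big\|(I-\Pi_i^>)\,V_iM_{i-1}\cdots M_1\psi\big\|.$$
The vector $V_iM_{i-1}\cdots M_1\psi$ does not depend on $u_{i+1},\dots,u_J$. So this norm has expectation at most $n^{-7J}$.

Next replace $M_i'$ by $M_i''$ in the order $i=1,\dots,J$. Applying the operators to the left copy of $\psi$, we bound each change by
$$\big\|(I-\Pi_i^<)\,V_iM'_{i+1}\cdots M'_J\psi\big\|.$$
The vector $V_iM'_{i+1}\cdots M'_J\psi$ does not depend on $u_1,\dots,u_{i-1}$, so the same bound applies. Therefore
$$\|\bar M\|^J\le\mathbb E_{u_1,\dots,u_J}\|M_J''\cdots M_1''\|+2Jn^{-7J}.\tag{3.3}$$

*Step 2: passing all the tests certifies $k$ small eigenvalues.* Fix $u_1,\dots,u_J$. The operators above are defined for every Hermitian $H$. Let
$$F(H)=2^{-S}\|M_J''\cdots M_1''\|_F^2\in[0,1].$$
The entries of each $M_i''$ are $2t$-local. So $F$ is $r$-local with $r=4Jt$, and $2r=64kt\le d$.

Suppose that $H$ is positive definite with fewer than $k$ eigenvalues below $\mu$. Every admitted $z$ lies within $R\sqrt{2\eta/\mu}\le n^{-2}$ of the span of the corresponding eigenvectors. Hence $x(z)$ lies within $n^{-2}$ of a real subspace $X$ of dimension less than $2k$ that depends only on $H$.

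Assume that $F(H)\ne0$. Then each $\Pi_i\Pi_i^>\Pi_i^<$ is nonzero. Choose a label in its range, and let $x_i$ be the corresponding point of $\mathbb R^d$. The gate conditions give
$$\langle u_i,x_i\rangle\ge\gamma/2,\qquad\|P_{j-1}x_i\|^2\le\langle u_i,x_i\rangle^2+9\le\frac{37}{\gamma^2}\langle u_i,x_i\rangle^2.$$
The two added conditions then give $\sum_{l\ne i}\langle u_l,x_i\rangle^2\le\langle u_i,x_i\rangle^2$.

Let $x_i'\in X$ be within $n^{-2}$ of $x_i$, and form the $J\times J$ matrix
$$C_{il}=\frac{\langle u_l,x_i'\rangle}{\langle u_i,x_i\rangle}.$$
Its rank is less than $2k$. Its diagonal entries are at least $0.9$, and its rows have norm at most $1.5$. Therefore
$$\operatorname{rank}C\ge\frac{(\operatorname{tr}C)^2}{\|C\|_F^2}\ge0.36J>2k,$$
a contradiction. So $F(H)=0$, and Lemma 3.2 applies to $F$.

*Step 3: conclusion.* For every choice of $u_1,\dots,u_J$,
$$\mathbb E_H\|M_J''\cdots M_1''\|\le\big(2^S\,\mathbb E_HF\big)^{1/2}\le n^{-kd/4}\le n^{-7J}.$$
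By (3.3) and Jensen's inequality, $\mathbb E\|\bar M\|\le(2J+1)^{1/J}n^{-7}\le n^{-5}$. ∎

### 3.5 Proof of Theorem 1.1

In Lemma 3.3 we have $d=\Theta(n/\log n)$ and $k=\Theta(S/n)$. Hence
$$t=\Theta\Big(\frac n{k\log n}\Big),\qquad\beta\gamma=\Theta\Big(\frac{\sqrt k\log^2n}{n}\Big).$$
Part 2 of Proposition 2.1 gives $\Omega\big(n^{3/2}/(k^{5/4}\log^2n)\big)$ first-order queries, which is the stated bound.

For membership queries, take the rescaled hard function $f$ on the unit ball of $\mathbb R^{n-1}$. Its value at $0$ does not depend on the instance, so we may shift it to have $f(0)=0$. The body
$$\{(z,s):\|z\|\le1,\ f(z)\le s\le3\}$$
contains the ball of radius $1$ about $(0,2)$ and lies in the concentric ball of radius $4$. The answer to a membership query is a function of one value of $f$. Minimizing $s$ to accuracy $\epsilon$ minimizes $f$ to accuracy $\epsilon$. This proves Theorem 1.1. ∎

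With the same parameters, part 1 of Proposition 2.1 gives $\Omega\big(n^2/(k^{3/2}\log^3n)\big)$ separation queries. This proves part 2 of Theorem 1.2.

## 4 Separation queries

In this section we prove the bounds that hold up to quadratic memory. Let $d=\lfloor n/2\rfloor$ and $\gamma=2^{17}$. Write $z=(x,y)\in\mathbb R^d\times\mathbb R^d$, ignoring one coordinate if $n$ is odd.

Let $A$ be a $d\times d$ matrix of independent standard Gaussians, with rows $a_i$. Define
$$q(z)=2\max_i|y_i-\langle a_i,x\rangle|.$$
We have $\|A\|\le3\sqrt d$ except with probability $e^{-d/2}$. The lift $x\mapsto(x,Ax)$ then verifies part 2 of Definition 2.2.

Say that $z$ *violates* row $i$ if $|y_i-\langle a_i,x\rangle|>1$. Call $z$ *accurate* if it violates at most $d/10$ rows.

### 4.1 Row queries with quantum advice

An operator-valued function of $A$ has *row degree at most $D$* if it is a finite sum of bounded terms, each depending on at most $D$ rows. We keep the notation $j,E,u$ of Section 2.3, with $v_j=u$.

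**Lemma 4.1.** *Let $S\le n^2/5000$. Let $\rho$ be an $S$-qubit state that depends on $A$ but not on $u$. For each $u$, let $V_u(A)$ be an isometry of row degree at most $D\le d/400$. Apply $V_u(A)$ to $\rho$ and measure the label. The probability that the resulting point is accurate and satisfies $\|P_jx\|\le3$ and $\langle u,x\rangle\ge\gamma/2$ is at most $e^{-d/100}$.*

*Proof.* Condition on $Av_1,\dots,Av_{j-1}$. The restrictions of the rows to $E$ remain independent standard Gaussians.

*Step 1: a successful point predicts $Au$.* To a point with $\langle u,x\rangle\ge\gamma/2$, associate the guess
$$\hat y=\frac{y-A(I-P_{j-1})x}{\langle u,x\rangle}.$$
The guess depends on $A$ only through the values we conditioned on. It satisfies
$$\hat y-Au=\frac{(y-Ax)+AP_jx}{\langle u,x\rangle}.$$
Call coordinate $i$ a *match* if $|\hat y_i-\langle a_i,u\rangle|\le2^{-11}$.

Suppose that $\|A\|\le3\sqrt d$ and the point is successful. Then $\|AP_jx\|^2\le81d$, so at most $d/10$ coordinates of $AP_jx$ exceed $29$ in absolute value. Since $60/\gamma\le2^{-11}$, there are at least $0.8d$ matches. Let $\Pi$ project onto the labels with at least $0.8d$ matches.

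*Step 2: algorithms that ignore many rows.* For $\mathcal R\subseteq[d]$, let $V_u^{\mathcal R}$ be the conditional expectation of $V_u(A)$ over the rows in $\mathcal R$. It is a contraction. Let $\psi$ purify $\rho$; it still depends on all of $A$. We claim that
$$\mathbb E\|\Pi V_u^{\mathcal R}\psi\|^2\le e^{-d/50}\qquad\text{if }|\mathcal R|\ge0.4d.\tag{4.1}$$

Condition on the rows outside $\mathcal R$. Let $\Pi'\succeq\Pi$ project onto the labels with at least $0.2d$ matches in $\mathcal R$. Define
$$M_u=(V_u^{\mathcal R})^\dagger\,\Pi'\,V_u^{\mathcal R},\qquad\bar M=\mathbb E_uM_u.$$
The operator $M_u$ depends on the remaining randomness only through $u$ and $A_{\mathcal R}u$. The left side of (4.1) is at most $\mathbb E\|\bar M\|$.

Draw independent $u_1,\dots,u_J$ with $J=\lfloor d/8\rfloor$, and condition on $(u_l,A_{\mathcal R}u_l)$ for $l<i$. By Lemma A.1, $u_i$ is at distance at least $1/2$ from the span of its predecessors, except with probability
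$$2^{J/2}e^{-3d/32}\le e^{-d/20}.$$
Given such a $u_i$, the coordinates of $A_{\mathcal R}u_i$ are independent Gaussians of variance at least $1/4$. A fixed label then has at least $0.2d$ matches in $\mathcal R$ with probability at most $2^d(2^{-10})^{0.2d}=2^{-d}$.

It follows that the conditional expectation of $M_{u_i}$ is at most $2e^{-d/20}I$. Since $M_u^2\preceq M_u$, induction on $i$ gives
$$\mathbb E\|\bar M\|^{2J}\le\mathbb E\|\bar M^J\|_F^2\le\mathbb E\|M_{u_J}\cdots M_{u_1}\|_F^2\le2^S\big(2e^{-d/20}\big)^J.$$
As $S/(2J)\le d/240$, taking $2J$th roots proves (4.1).

*Step 3: extrapolation.* Put each row in $\mathcal R$ independently with probability $s$, and let
$$g(s)=\mathbb E_{\mathcal R}\,\Pi V_u^{\mathcal R}\psi.$$
We view $g(s)$ as a square-integrable vector-valued function of $(A,u)$. By the assumption on row degree, $g$ is a polynomial of degree at most $D$ in $s$. Also $g(0)=\Pi V_u\psi$.

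For $s\in[1/2,1]$, Hoeffding's inequality gives $\Pr[|\mathcal R|<0.4d]\le e^{-d/50}$. With (4.1), this yields $\|g(s)\|^2\le2e^{-d/50}$.

A real polynomial of degree at most $D$ that is bounded by $1$ on $[1/2,1]$ has absolute value at most $T_D(3)\le6^D$ at $0$, where $T_D$ is the Chebyshev polynomial. Applying this to $\operatorname{Re}\langle g(0),g(s)\rangle$ gives
$$\|g(0)\|^2\le36^D\cdot2e^{-d/50}\le2e^{-0.011d}.$$
Adding the probability that $\|A\|>3\sqrt d$ completes the proof. ∎

### 4.2 Proof of Theorem 1.2

It remains to prove part 1. Let $h=\lceil200\ln n\rceil$. For each of the countably many points $z$ that the algorithm can query, draw an independent list $I(z)$ of $h$ independent uniform row indices. At all other points, fix the lists arbitrarily. The lists are part of the instance and never change.

The reply $B(z)$ consists of the pairs $(i,a_i)$ for $i\in I(z)$. The point $z$ is admitted if $\|z\|\le R$ and it violates no row in $I(z)$. This defines a barrier. We show that it is $(S,t,\gamma)$-resistant for the given algorithm, with $t=\lfloor d/(400h)\rfloor$; this is all that Proposition 2.1 uses.

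*Accurate points.* Fix the lists. For each label, a query depends on at most $h$ specified rows. So $V_u$ has row degree at most $ht\le d/400$. By Lemma 4.1, the expected weight on accurate points of $G_j$ is at most $e^{-d/100}$.

*Inaccurate points.* Now fix $A$ and $v_1,\dots,v_N$ instead. Let $\mathcal F$ be the set of inaccurate query points whose lists contain no violated row. Each inaccurate point lies in $\mathcal F$ independently, with probability at most $0.9^h\le n^{-20}$.

Obtain lists $I'$ from $I$ by resampling the list of each point of $\mathcal F$, conditioned on containing a violated row. Then $I'$ is independent of $\mathcal F$. So in the reference run with lists $I'$, each query has expected weight at most $n^{-20}$ on $\mathcal F$.

The oracles for $I$ and $I'$ agree outside $\mathcal F$. By (2.1), each query of the reference run with lists $I$ has expected weight at most $(2T+1)^2n^{-20}\le n^{-15}$ on $\mathcal F$. Every inaccurate query point in $G_j$ lies in $\mathcal F$.

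The two bounds sum to less than $n^{-5}$, which proves resistance. Here $t=\Theta(n/\log n)$ and $\beta\gamma=\Theta(\sqrt{\log n/n})$. Part 1 of Proposition 2.1 gives $\Omega((n/\log n)^{3/2})$ queries. ∎

### 4.3 Proof of Theorem 1.3

Let $B(z)=(i,a_i)$, where $i$ is the least index maximizing $|y_i-\langle a_i,x\rangle|$. Admit exactly the points of $K_0$. This barrier is exact, and all admitted points are accurate. Let $t=\lfloor d/(200\ln n)\rfloor$.

For each sequence $(i_1,\dots,i_t)\in[d]^t$, consider a modified block $j$ in which the $s$th query is answered as if the maximizing index were $i_s$. The modified block has row degree at most $t\le d/400$, so Lemma 4.1 applies to it.

Because the labels are measured, the probability that a given query lies in $G_j$ is a sum of nonnegative terms, one for each history of labels in the block. Given $A$, a history determines the true sequence of maximizing indices. Its term appears unchanged in the modified block for that sequence.

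The expected weight on $G_j$ is therefore at most
$$d^t\,e^{-d/100}\le e^{-d/200}\le n^{-5}.$$
So the barrier is $(S,t,\gamma)$-resistant for classical queries. Part 2 of Proposition 2.1 gives $\Omega((n/\log n)^{5/4})$ queries. ∎

## References

[1] S. Chakrabarti, A. M. Childs, T. Li, and X. Wu, *Quantum algorithms and lower bounds for convex optimization*, Quantum 4, 221 (2020).

[2] J. van Apeldoorn, A. Gilyén, S. Gribling, and R. de Wolf, *Convex optimization using quantum oracles*, Quantum 4, 220 (2020).

[3] A. M. Childs, *Quantum lower bounds for convex optimization and real matrix-vector query problems*, arXiv:2609.05679.

[4] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, and N. Voronova, *Near-optimal quantum lower bounds for convex optimization via Fourier rank*, arXiv:2609.09035.

[5] S. S. Vempala, *A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model*, arXiv:2609.30215.

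[6] B. Woodworth and N. Srebro, *Open problem: The oracle complexity of convex optimization with limited memory*, COLT 2019.

[7] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, *Efficient convex optimization requires superlinear memory*, COLT 2022.

[8] M. Blanchard, J. Zhang, and P. Jaillet, *Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal*, COLT 2023.

[9] X. Chen and B. Peng, *Memory-query tradeoffs for randomized convex optimization*, FOCS 2023.

[10] M. Menart, A. Nikolov, and O. Shamir, *Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory*, arXiv:2607.24827.

[11] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity 10 (1994).

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, NeurIPS 2019.

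[13] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif, *No quantum speedup over gradient descent for non-smooth convex optimization*, ITCS 2021.

[14] M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, FOCS 2024.

[15] J. Yu and M. Blanchard, *Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems*, arXiv:2611.29320.

[16] A. M. Childs, S.-H. Hung, and T. Li, *Quantum query complexity with matrix-vector products*, ICALP 2021.

[17] S. Aaronson, *Limitations of quantum advice and one-way communication*, Theory of Computing 1 (2005).

[18] H. Klauck, R. Špalek, and R. de Wolf, *Quantum and classical strong direct product theorems and optimal time-space tradeoffs*, SIAM J. Comput. 36 (2007).

[19] C. Marriott and J. Watrous, *Quantum Arthur–Merlin games*, Computational Complexity 14 (2005).

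[20] Q. Liu, *Non-uniformity and quantum advice in the quantum random oracle model*, EUROCRYPT 2023.

[21] R. Panigrahy, K. Talwar, and U. Wieder, *Lower bounds on near neighbor search via metric expansion*, FOCS 2010.

[22] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. 26 (1997).

[23] C. Itzykson and J.-B. Zuber, *The planar approximation. II*, J. Math. Phys. 21 (1980).

## Appendix A: Auxiliary lemmas

### A.1 Random unit vectors

**Lemma A.1.** *Let $u,u_1,\dots,u_J$ be independent uniform unit vectors in a Euclidean space of dimension $d'\ge d/2$. Let $P$ be an orthogonal projection of rank at most $J$, and let $\|w\|\le1$. Then*
$$\Pr\big[\|Pu\|^2\ge s\big]\le2^{J/2}e^{-sd/8},\qquad\Pr\Big[\sum_l\langle w,u_l\rangle^2\ge s\Big]\le2^{J/2}e^{-sd/8}.$$

*Proof.* Write a standard Gaussian vector as $g=\|g\|u$, where $\|g\|$ is independent of $u$ and $\mathbb E\|g\|^2=d'$. Jensen's inequality gives
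$$\mathbb E\,e^{d'\|Pu\|^2/4}\le\mathbb E\,e^{\|Pg\|^2/4}\le2^{\operatorname{rank}(P)/2}.$$
The first bound follows from Markov's inequality. For the second, apply the display to the projection onto $w$, multiply over $l$, and use Markov's inequality again. ∎

### A.2 Polynomials bounded on many scales

We use the parameters of Section 3.1.

**Lemma A.2.** *Let $p$ be a polynomial of degree at most $d$. Suppose that for each $0\le\ell\le L$, we have $|p|\le1$ on a set $Z_\ell$ of at least $3d$ high points of level $\ell$. Then $|p(y)|\le2$ for all complex $y$ with $|y|\le\sigma$.*

*Proof.* We first consider one level. Let $g$ have degree at most $\nu$, where $1\le\nu\le d$, and suppose that $|g|\le2$ on $Z_\ell$.

Taking every $\lfloor2d/\nu\rfloor$th element of $Z_\ell$ gives $\nu+1$ nodes with consecutive gaps at least $\theta^\ell/(4\nu)$. Each node is within $3\theta^\ell$ of every $y$ with $|y|\le\theta^\ell$. For such $y$, Lagrange's formula gives
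$$|g(y)|\le2\sum_{i=0}^\nu\frac{(12\nu)^\nu}{i!\,(\nu-i)!}=\frac{2(24\nu)^\nu}{\nu!}\le2\cdot66^\nu.$$
By Cauchy's estimate, the coefficient of $y^i$ in $g$ has modulus at most $2\cdot66^\nu\theta^{-\ell i}$. So on the disc $|y|\le2\theta^{\ell+1}$, the terms of $g$ of degree greater than $\lfloor\nu/2\rfloor$ contribute at most
$$4\cdot66^\nu(2\theta)^{(\nu+1)/2}\le2^{-\nu}/40.\tag{A.1}$$

Now let $\nu_\ell=\lfloor d/2^\ell\rfloor$, and let $p_\ell$ consist of the terms of $p$ of degree at most $\nu_\ell$. We show by induction on $\ell$ that
$$|p(y)-p_\ell(y)|\le\frac1{40}\sum_{i<\ell:\ \nu_i\ge1}2^{-\nu_i}\qquad\text{for }|y|\le2\theta^\ell.$$
The positive $\nu_i$ are distinct integers, so the right side is at most $1/40$.

The case $\ell=0$ is trivial. If the bound holds for $\ell$, then $|p_\ell|\le2$ on $Z_\ell$. When $\nu_\ell\ge1$, applying (A.1) to $g=p_\ell$ gives the bound for $\ell+1$. When $\nu_\ell=0$, we have $p_{\ell+1}=p_\ell$ and there is nothing to prove.

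Finally, $\nu_L=0$, so $p_L$ is a constant. Evaluating at a point of $Z_L$ shows that $|p_L|\le1+1/40$. Hence $|p(y)|\le1+2/40\le2$ for $|y|\le\sigma$. ∎
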